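# Finite-Sample Prediction-Powered Inference without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-powered inference (PPI) corrects machine learning predictions with a labeled sample. Its usual finite-sample guarantees require that no residual be computed from a predictor trained on the same label. Lee and Kim (2026) proposed a single-fit variant with an asymptotic variance correction for kernel ridge regression, and left a theory for general learners open. We show that, once a small fraction of the training weights is randomized, label reuse is accounted for exactly by a determinant. First, this gives confidence intervals from one fit that are valid for every population and sample size. The learner needs only a known Lipschitz constant $L$ in its training weights. Next, we study optimality. For convex least squares over any bounded Glivenko–Cantelli class, the intervals have the oracle Bernstein length, and the estimator is semiparametrically efficient under correct specification. There are models in which the intervals obtain the full oracle gain while splitting and sequential prediction learn nothing. With $n$ labels, $L\asymp\sqrt n$ is a sharp threshold: above it, no valid single-fit procedure benefits even from a fixed accurate predictor. Finally, the determinant yields a central limit theorem for inconsistent predictors, which we apply to kernel ridge regression in arbitrary dimension.

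**MSC subject classifications:** Primary 62G15, 62D05; secondary 62G20.

**Keywords:** Prediction-powered inference, label reuse, e-values, semiparametric efficiency.

## 1. Introduction

Prediction-powered inference [2] estimates a population quantity from many covariates and relatively few labels. A predictor fills in the missing responses, and the labeled residuals correct its errors. If the predictor was trained on those same labels, the residuals are too small and the intervals undercover [15, 21].

There are three main responses to this problem.

- Cross-fitting keeps training and evaluation apart and gives asymptotic intervals [1, 27].
- Betting methods give finite-sample intervals, provided each label is predicted before it is seen [10, 26].
- One can reuse the labels under conditions that make the reuse asymptotically negligible [6, 7, 8]. Typical conditions restrict the complexity of the function class, or require that one label change each prediction by $o(n^{-1/2})$.

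Lee and Kim [15] suggested a different approach: fit once and correct for the reuse. They did this for linear smoothers, under conditions that keep the effective degrees of freedom bounded. They also observed that each class of predictors seems to need its own correction. This leaves open whether a single correction serves all learners, whether it can be valid in finite samples, and where reuse must fail. We answer these questions in three parts.

> **I. Finite-sample theory.** One determinant identity gives exact e-values and valid confidence intervals from a single fit on all labels.
>
> **II. Optimality.** The intervals attain the oracle length without a Donsker condition, can be far shorter than those based on splitting, and reach a sharp stability threshold.
>
> **III. Asymptotic theory.** The same identity gives asymptotic normality without consistency of the predictor.

For (**I**), we write the estimation error as the trace of a random matrix $M$ built from the residuals and the derivative of the fit. We prove that $\mathbb E\det(I+tM)=1$ for every $t$. If labels are predicted sequentially, $M$ is triangular and the determinant is the usual betting martingale. The identity continues to hold when every prediction depends on every label.

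For (**II**), we control $M$ for convex learners by a Rademacher complexity, and give two constructions that show the limits of splitting and of reuse. For (**III**), we show that the eigenvalues of $M$ play the role of martingale differences.

Section 2 describes the setting. Sections 3, 4 and 5 contain parts I, II and III, and Section 6 concludes. All proofs, and an algorithm, are in the Appendix.

## 2. Background

### 2.1. Setup and notation

Let $\{(x_i,y_i)\}_{i=1}^N$ be a finite population whose covariates are all observed. Each unit is labeled independently with probability $f\in(0,1)$. Write $S$ for the labeled set, $\delta_i=\mathbf 1\{i\in S\}$ and $n=fN$. The target is $\theta_N=N^{-1}\sum_i y_i$. General moment equations are treated in Section 3.2.

The population is fixed unless a superpopulation is specified. Limits are taken as $N\to\infty$ with $f$ fixed. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

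A simple random sample of size $n_0$ can be thinned to this design. Draw $n'\sim\mathrm{Bin}(N,f)$ with $fN=n_0-n_0^{2/3}$, and keep $n'$ of the sampled units at random. This adds only $\mathbb P(n'>n_0)$ to any error probability.

**Training weights.** Write $\delta_i=\mathbf 1\{\xi_i<f\}$, where the $\xi_i$ are independent and uniform on $(0,1)$. Given $S$, the analyst can generate $\xi_i$ for $i\in S$ as uniform variables on $(0,f)$. For $\varepsilon\in(0,1/2]$, set
$$
w_i=\min\Big\{1,\frac{(1-\xi_i/f)_+}{\varepsilon}\Big\},\qquad T=\{i:0<w_i<1\},\qquad \kappa_i=\Big(\frac1\varepsilon-w_i\Big)\mathbf 1\{i\in T\}.
$$
Every labeled unit has positive weight, and all but a fraction of about $\varepsilon$ have weight one.

**Learners.** A *learner* is a Lipschitz map $\widehat m:[0,1]^N\to\mathbb R^N$ from training weights to predictions. It may use all covariates, but it uses $y_i$ only when $w_i>0$. It is *$L$-stable* if, for every response vector,
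$$
\|\widehat m(w)-\widehat m(w')\|\le L\|w-w'\|\qquad\text{for all }w,w'.
$$
Stability in this sense permits severe overfitting. For responses in $[0,1]$, the memorizing rule $\widehat m_i(w)=w_iy_i$ is $1$-stable.

### 2.2. Single-fit prediction-powered inference

For a Lipschitz map $a:[0,1]^N\to\mathbb R^N$, define the $N\times N$ matrices
$$
D[a]_{ij}=-\kappa_i\frac{\partial a_i}{\partial w_j}\mathbf 1\{i,j\in T\},\qquad
M[a]=\operatorname{diag}\{(\delta_i-f)a_i\}+(1-f)D[a],
$$
both evaluated at the realized weights. Let $u=y-\widehat m$ be the residual map, and put $D=D[u]$ and $M=M[u]$. The matrix $D$ is observable. It plays the role that the hat matrix plays for a linear smoother.

The corrected single-fit estimator is
$$
\widehat\theta=\underbrace{\frac1N\sum_{i=1}^N\widehat m_i+\frac1n\sum_{i\in S}u_i}_{\text{PPI}}+\underbrace{\frac{1-f}{n}\operatorname{tr}D}_{\text{correction for reuse}}.
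$$
It satisfies
$$
n(\widehat\theta-\theta_N)=\operatorname{tr}M. \tag{1}
$$

## 3. Finite-sample theory: a learned prediction rule

### 3.1. A determinant identity

**Theorem 3.1.** *For every Lipschitz map $a:[0,1]^N\to\mathbb R^N$,*
$$
\mathbb E\det\big(I+M[a]\big)=1 .
$$

If $a_i$ depends only on $w_1,\dots,w_{i-1}$, the determinant equals $\prod_i\{1+(\delta_i-f)a_i\}$. Theorem 3.1 removes this ordering requirement.

Replacing $a$ by $ta$ and comparing the coefficients of $t$ and $t^2$ gives
$$
\mathbb E\operatorname{tr}M[a]=0,\qquad 
\mathbb E(\operatorname{tr}M[a])^2=\mathbb E\operatorname{tr}(M[a]^2)\le\mathbb E\|M[a]\|_F^2. \tag{2}
$$
Hence $\widehat\theta$ is unbiased. Writing $u^2$ for the entrywise square, the observable quantity
$$
\widehat V=\operatorname{tr}(M^2)+f\operatorname{tr}M[u^2]
=(1-f)\sum_{i\in S}(u_i^2+2u_iD_{ii})+(1-f)^2\operatorname{tr}(D^2) \tag{3}
$$
is unbiased for $n^2\operatorname{Var}(\widehat\theta)$.

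**Relation to previous work.** The identities (2) are versions of Stein's formula [22] and its second-order form [4], and we claim no novelty for them. Derivatives in training weights are the basis of the infinitesimal jackknife [13]. The proof of Theorem 3.1 uses the classical fact that Jacobian minors are null Lagrangians [3]. Related determinants appear in anticipative Girsanov formulas [18, 19]. The step taken here is to apply the whole determinant to the labeling design and turn it into a computable e-value.

### 3.2. Confidence intervals from a single fit

Two obstacles remain. The determinant involves unobserved residuals, and it may be negative. We choose $a$ so that the unobserved residuals enter only through their sum, which is determined by $\theta_N$. Stability then ensures positivity.

Fix $\alpha\in(0,1)$ and put
$$
c=\log\frac2\alpha,\qquad r=\frac{72c(1+L)^2}{(1-f)\varepsilon^2N},\qquad \nu=N\max(r^{1/3},r).
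$$
The size of the bet is learned from the same labels:
$$
t(w)=\Big[\frac{2c}{(1-f)\{\nu+q(w)\}}\Big]^{1/2},\qquad q(w)=\sum_iw_i\,u_i(w)^2 .
$$
For $z(w)=\pm t(w)u(w)$, define the matrices, indexed by $S$,
$$
B_\pm=I+(1-f)\Big[\operatorname{diag}\Big(\frac{1-e^{-fz_i}}{f}\Big)+\operatorname{diag}(e^{-fz_i})\,D[z]\Big]_{S\times S}. \tag{4}
$$
Let $\widetilde\theta=N^{-1}(\sum_{i\in S}y_i+\sum_{i\notin S}\widehat m_i)$. The interval is
$$
C_\alpha=\Big[\widetilde\theta+\frac{\log\det B_+-c}{nt},\ \ \widetilde\theta-\frac{\log\det B_--c}{nt}\Big]. \tag{5}
$$

**Theorem 3.2.** *Suppose that the learner is $L$-stable and $|u_i(w)|\le1$ for all $i$ and $w$. Then:*

**(i) Exact e-values.** *Almost surely $\det B_\pm>0$, and*
$$
\mathbb E\big[\exp\{\pm nt(\widetilde\theta-\theta_N)\}\det B_\pm\big]=1 .
$$

**(ii) Finite-sample coverage.** *For every population, $\mathbb P(\theta_N\in C_\alpha)\ge1-\alpha$.*

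**(iii) Oracle length.** *Suppose also that*
$$
\varepsilon\to0,\qquad \frac{1+L}{\varepsilon}=o(\sqrt N),\qquad \|D\|_F^2=o_p(N),\qquad \frac1n\sum_{i\in S}u_i^2\xrightarrow{p}\sigma^2>0.
$$
*Then the endpoints of $C_\alpha$ are*
$$
\widehat\theta\mp\sqrt{\frac{2(1-f)\sigma^2\log(2/\alpha)}{n}}+o_p(n^{-1/2}). \tag{6}
$$

The half-length in (6) is the leading term of Bernstein's interval for a *fixed* predictor with *known* residual mean square $\sigma^2$. So, under these conditions, learning both the predictor and the variance from the evaluation labels costs nothing to first order.

**General moment equations.** Let $U(\theta;x,y)$ be a scalar estimating function that is bounded and Lipschitz in $y$. After rescaling, apply (5) with $U(\theta;x_i,y_i)$ and $U(\theta;x_i,\widehat m_i)$ in place of $y_i$ and $\widehat m_i$. Retain each $\theta$ whose interval contains zero. By part (ii), the resulting set covers the finite-population root with probability at least $1-\alpha$. A union bound handles vector equations.

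**Relation to previous work.** Finite-sample guarantees under reuse can also be derived from differential privacy [11] or uniform stability [5, 12]. The stability bounds add a term at least as large as the effect of one label on one prediction. That effect must be $o(n^{-1/2})$ for the term to be negligible. In differential form, this requirement implies $L=o(\sqrt N)$. The converse fails, as the memorizing rule shows.

## 4. Optimality theory

### 4.1. Convex learners and semiparametric efficiency

Let $\mathcal C\subset[0,1]^N$ be a nonempty closed convex set that depends only on the covariates. Let $\ell(y,\cdot)$ be convex and $1$-Lipschitz on $[0,1]$. For $y_i\in[0,1]$ and $\eta>0$, consider
$$
\widehat m(w)=\operatorname*{arg\,min}_{m\in\mathcal C}\ \sum_{i=1}^N w_i\,\ell(y_i,m_i)+\frac\eta2\|m\|^2. \tag{7}
$$
Examples include bounded monotone, convex, Hölder and $\ell_1$-constrained regression, in any dimension. Define
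$$
\varrho=\mathbb E\sup_{m\in\mathcal C}\frac1N\sum_i\sigma_im_i,
$$
where the $\sigma_i$ are independent random signs. This quantity can be computed without labels.

**Theorem 4.1.** *The learner (7) has the following properties.*

**(i) Validity.** *It is $(1/\eta)$-stable, so (5) is valid for every $\mathcal C$. Moreover,*
$$
\mathbb E\|D\|_F^2\le\frac{2N\varrho}{(1-f)\varepsilon\eta}.
$$

**(ii) Oracle equivalence.** *Let $\ell(y,m)=(y-m)^2/2$. Let $m^\circ$ be the projection of $y$ onto $\mathcal C$, and let $\widehat\theta^\circ$ be PPI with the fixed predictor $m^\circ$. Then*
$$
\mathbb E(\widehat\theta-\widehat\theta^\circ)^2\le\frac N{n^2}\Big\{\frac{3(\eta+2\varrho)}f+\frac{4\varrho}{\varepsilon\eta}\Big\}. \tag{8}
$$
*Take $\varepsilon=\eta=\min\{1/2,\max(\varrho,N^{-1/2})^{1/3}\}$. If $\varrho\to0$ and $N^{-1}\|y-m^\circ\|^2\to\sigma^2>0$, then (6) holds.*

**(iii) Efficiency.** *Let the population be an i.i.d. sample from $P$, and put $\theta_0=\mathbb EY$. Let $\mathcal M$ be a convex, pointwise measurable, $P$-Glivenko–Cantelli class of $[0,1]$-valued functions. Let $\mathcal C$ be the closure of its restriction to the covariates. With the loss and tuning of part (ii),*
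$$
\sqrt N(\widehat\theta-\theta_0)\xrightarrow{d}\mathcal N\big(0,\ \operatorname{Var}Y+(f^{-1}-1)\mathbb E\{Y-m^*(X)\}^2\big),
$$
*where $m^*$ is the $L_2(P)$ projection of $m_0(x)=\mathbb E[Y\mid X=x]$ onto the closure of $\mathcal M$.*

When $m^*=m_0$, this variance is the semiparametric efficiency bound [15, 20]. No Donsker condition or rate of convergence is required.

A variance correction alone cannot achieve this. Take $y_i\equiv1$ and $\mathcal C=[0,\beta]^N$ with $N^{-1/2}\ll\beta\to0$, so that $\varrho=\beta/2$. With squared loss and unit weights, (7) predicts $\beta$ on $S$ and $0$ elsewhere. Uncorrected PPI then has bias $-(1-f)\beta$, which dominates its standard deviation.

### 4.2. A limitation of sample splitting

When the regression function is easy to learn, one can train on a small part of the sample and lose little. The next theorem concerns problems that need nearly all the labels.

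Fix $p\in(0,1/2)$. Let $H$ be the binary entropy in nats, and set
$$
I_p=\log2-H(p),\qquad \gamma=N^{-1/10},\qquad K=\lfloor e^{(1-\gamma)nI_p}\rfloor .
$$
Let the $x_i$ be independent and uniform on $\{0,1\}^K$, and let $k^*$ be uniform on $\{1,\dots,K\}$. The response $y_i$ equals $x_{ik^*}$, flipped independently with probability $p$.

**Theorem 4.2.** *In this model:*

**(i) A single fit obtains the oracle gain.** *There are a learner of the form (7) and a choice of $\varepsilon$ for which (6) holds with $\sigma^2=p(1-p)$.*

**(ii) Any smaller fraction of the labels is useless.** *Fix $\rho<1$. Let $A$ be a set of at most $\rho n$ units, chosen independently of the population and of $k^*$. For $i\notin A$, every predictor of $y_i$ based on all covariates and the labels in $A$ has mean squared error at least $1/4-o(1)$.*

The constant predictor $1/2$ has mean squared error $1/4$. Splitting with a fixed training fraction therefore produces residuals no smaller than those of a constant. The same holds for cross-fitting with a fixed number of folds, and for all but $o(n)$ residuals of a sequential procedure run in random order. This is true whatever learner they use.

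In contrast, (5) has the Bernstein length of the true regression function. The ratio of the two residual variances is $4p(1-p)$, which can be arbitrarily small. The separation is statistical, and we make no claim about computational cost.

### 4.3. The stability threshold

Consider any *single-fit procedure* of the following kind. It draws independent weights from a law $\pi_N$ on $[0,1]$ for the labeled units, and gives weight zero to the others. It observes the covariates, $S$, the labels, $w$, $\widehat m(w)$, and all existing derivatives of $\widehat m$ at $w$. It then reports a lower bound $\underline\theta$.

Call the procedure *$L$-valid* if $\mathbb P(\underline\theta>\theta_N)\le\alpha$ for every population with binary responses and every $L$-stable learner with values in $[0,1]^N$.

**Theorem 4.3.** *Let a single-fit procedure be $L$-valid, and suppose that either*

*(a) it uses unit weights and $L\ge2$; or*

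*(b) $L/\sqrt n\to\infty$ and $\lim_{x\downarrow0}\limsup_N\pi_N[0,x]=0$.*

*Let $x_i=i$, and let $(g_i,y_i)$ be i.i.d. from a law $Q$ with full support on $\{0,1\}^2$. Put $\sigma_y^2=\operatorname{Var}_Q(y)$. If the learner returns $g$ for every $w$, then for every $h>0$,*
$$
\limsup_{N\to\infty}\ \mathbb P\Big\{\underline\theta>\theta_N-h\sigma_y\sqrt{(1-f)/n}\Big\}\le\Phi(h-z_{1-\alpha}).
$$

The right side is the limiting power of the Wald bound based on the labeled mean alone. The procedure thus gains nothing from $g$, however accurate $g$ is. The condition on $\pi_N$ in (b) says only that no positive fraction of the labels is held out.

If instead $L=o(\sqrt n)$, let $\varepsilon\to0$ slowly. Theorem 3.2 then gives a valid interval that satisfies (6) in the same model, with $\sigma^2=Q(g\ne y)$. Hence $\sqrt n$ is the sharp order of the threshold. Case (a) shows that ordinary unweighted training does not suffice, even for constant $L$.

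## 5. Asymptotic theory: an inconsistent prediction rule

When the effective dimension is proportional to $n$, the terms involving $D$ in (3) need not be negligible. Let $s^2=n^2\operatorname{Var}(\widehat\theta)>0$, and let $\omega_1,\dots,\omega_N$ be the complex eigenvalues of $M$.

**Theorem 5.1.** *Suppose that, in $L^q$ for every $q<\infty$,*
$$
s^{-2}\sum_k\omega_k^2\to1,\qquad s^{-3}\sum_k|\omega_k|^3\to0 .
$$
*Then $n(\widehat\theta-\theta_N)/s\xrightarrow{d}\mathcal N(0,1)$.*

We apply this to kernel ridge regression (KRR), which minimizes
$$
\frac1n\sum_iw_i\{y_i-m(x_i)\}^2+\lambda\|m\|_k^2 .
$$
The kernel $k$, the covariate space and the population may all change with $N$. An intercept, if present, is included in the kernel and penalized.

**Theorem 5.2.** *Fix $\varepsilon$, and suppose that $|y_i|\le1$ and $k(x,x)\le1$. Suppose that, for some constants $c_0,c_1>0$,*
$$
n\lambda\ge c_0,\qquad s^2\ge c_0N,\qquad \mathbb E\max_i|u_i|\le N^{1/2-c_1}.
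$$
*Then $n(\widehat\theta-\theta_N)/\widehat V^{1/2}\xrightarrow{d}\mathcal N(0,1)$.*

One always has $\max_i|u_i|\le1+(f\lambda)^{-1/2}$. The last condition is therefore automatic when $n\lambda$ grows like a positive power of $N$. At $n\lambda\asymp1$, it excludes only residuals of nearly the largest possible order.

**Relation to previous work.** The proof of Theorem 5.1 follows the idea of McLeish [17], with a determinant in place of his product. Lee and Kim [15] require $n\lambda\to\infty$ and smoothing weights of squared norm $O_p(1/n)$. Lu, Yang and Wang [16] obtain design-based normality in proportional dimension, using the population Gram matrix to make their estimator quadratic in the sampling indicators. Theorem 5.2 concerns the fitted KRR rule itself and places no bound on the dimension.

## 6. Conclusion

For learners that are Lipschitz in their training weights, a single determinant accounts for label reuse in finite samples. It gives valid intervals from one fit, and these can exploit the predictions up to the sharp threshold $L\asymp\sqrt n$.

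The results have several limits. The finite-sample interval requires bounded residuals and a known $L$, so it excludes discontinuous learners such as unsmoothed trees. It has the Bernstein constant $\sqrt{2\log(2/\alpha)}$ rather than the normal quantile. The floor $\nu$ is conservative, and we have not studied numerical performance.

## Appendix A. Proofs of theoretical results

### A.1. Preliminaries

Given $S$ and $T$, the vector $w_T$ is uniform on $(0,1)^T$ and the other weights are fixed. By Rademacher's theorem, the derivatives in $D[a]$ exist almost surely. For $i\in T$ we have $1/(2\varepsilon)\le\kappa_i\le1/\varepsilon$. Also,
$$
\bar w:=\mathbb Ew_i=f(1-\varepsilon/2)\ge3f/4 .
$$
We use the following standard facts.

**(F1) Symmetrization and contraction** [14]. If the $b_i\in[0,1]$ are independent and the $\ell_i$ are $1$-Lipschitz, then
$$
\mathbb E\sup_{m\in\mathcal C}\sum_i(\mathbb Eb_i-b_i)\ell_i(m_i)\le N\varrho .
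$$
To see this, symmetrize with an independent copy $b'$ and contract the $1$-Lipschitz maps $|b_i'-b_i|\ell_i$.

**(F2)** [25, Sections 2.3–2.4]. A bounded, pointwise measurable class is Glivenko–Cantelli if and only if its expected Rademacher average tends to zero.

**(F3) Asymptotic Neyman–Pearson lemma** [24, Chapter 15]. Suppose that $\log(dP_1/dP_0)\xrightarrow{d}\mathcal N(-h^2/2,h^2)$ under $P_0$. If $P_1(E)\le\alpha+o(1)$, then $P_0(E)\le\Phi(h-z_{1-\alpha})+o(1)$.

**(F4) Matrix Bernstein inequality** [23, Theorem 1.4]. Let $Z_i$ be independent, centered, symmetric $N\times N$ matrices with $\|Z_i\|\le R$ and $\|\sum_i\mathbb EZ_i^2\|\le v$. Then
$$
\mathbb P\Big\{\lambda_{\max}\Big(\sum_iZ_i\Big)\ge x\Big\}\le N\exp\Big\{-\frac{x^2/2}{v+Rx/3}\Big\}.
$$

### A.2. The determinant identity

*Proof of Theorem 3.1.*

**Step 1 – A vector field.** Let $\psi(x)=\min\{(1-f)x,\ f(1-x)\}$, and define
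$$
v_i(\xi)=\psi(\xi_i)\,a_i(w(\xi)),\qquad \xi\in[0,1]^N .
$$
The field $v$ is Lipschitz, and $v_i=0$ whenever $\xi_i\in\{0,1\}$. Since $\psi'(\xi_i)=\delta_i-f$, almost everywhere
$$
\frac{\partial v_i}{\partial\xi_j}=\mathbf 1\{i=j\}(\delta_i-f)a_i-\mathbf 1\{j\in T\}\frac{\psi(\xi_i)}{f\varepsilon}\frac{\partial a_i}{\partial w_j}.
$$
For $i\in T$ we have $\xi_i=f(1-\varepsilon w_i)$, so $\psi(\xi_i)/(f\varepsilon)=(1-f)\kappa_i$. The columns of $\nabla v$ outside $T$ have only a diagonal entry. Thus $\nabla v$ is block triangular with the same diagonal blocks as $M[a]$, and
$$
\det(I+M[a])=\det(I+\nabla v)=1+\sum_{A\ne\emptyset}\det(\nabla v)_{A\times A}.
$$

**Step 2 – Each minor integrates to zero.** First let $v$ be smooth, with the same boundary condition. Take $A=\{i_1,\dots,i_k\}$ and fix the coordinates outside $A$. Then
$$
\det(\nabla v)_{A\times A}\,d\xi_A=d\,(v_{i_1}\,dv_{i_2}\wedge\dots\wedge dv_{i_k}).
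$$
On a face $\xi_j\in\{0,1\}$ with $j\in A$, the function $v_j$ vanishes identically. The form in parentheses therefore restricts to zero on every face. By Stokes' theorem, the integral is zero.

**Step 3 – Approximation.** For Lipschitz $v$, extend $v_i$ to a function that is $2$-periodic in each coordinate, odd in $\xi_i$, and even in the other coordinates. The boundary condition makes this extension Lipschitz. Mollify it with a kernel that is even in each coordinate. The smooth approximations satisfy the boundary condition, and their gradients are uniformly bounded and converge almost everywhere. Dominated convergence completes the proof. ∎

### A.3. Confidence intervals from a single fit

*Proof of Theorem 3.2.*

**Step 1 – Positivity.** By the product rule, $D[tu]=tD+R$, where $R_{ij}=-\kappa_iu_i\,\partial t/\partial w_j$ for $i,j\in T$. The matrix $R$ has rank at most one. Since $|u_i|\le1$ and $\sum_iw_i^2u_i^2\le q$, we have $\|\nabla_Tq\|\le\sqrt N+2L\sqrt q$. Hence
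$$
\|R\|\le\frac{\sqrt N}{\varepsilon}\cdot\frac{t(\sqrt N+2L\sqrt q)}{2(\nu+q)}
\le\frac t{2\varepsilon}\Big(\frac N\nu+L\sqrt{\frac N\nu}\Big). \tag{9}
$$
Also $\|D\|\le L/\varepsilon$ and $t^2\le2c/\{(1-f)\nu\}$. By the definitions of $r$ and $\nu$,
$$
\|z\|_\infty+\|D[z]\|\le\frac{2t(1+L)}{\varepsilon}\max\Big(1,\frac N\nu\Big)\le\frac13\sqrt{\frac{rN}{\nu}}\,\max\Big(1,\frac N\nu\Big)=\frac13 .
$$
It follows that $\|B_\pm-I\|\le e^{1/3}/3<1/2$, so $\det B_\pm>0$.

**Step 2 – The e-values.** Set $a_i=(1-e^{-fz_i})/f$. Then $D[a]=\operatorname{diag}(e^{-fz_i})D[z]$. The matrix $I+M[a]$ is block diagonal. Its labeled block is $B_\pm$, and its other diagonal entries are $1-fa_i=e^{-fz_i}$. Since $f\sum_{i\notin S}u_i=n(\theta_N-\widetilde\theta)$,
$$
\det(I+M[a])=\exp\{\pm nt(\widetilde\theta-\theta_N)\}\det B_\pm .
$$
Theorem 3.1 gives (i). If $\theta_N\notin C_\alpha$, one of these two nonnegative variables exceeds $e^c=2/\alpha$. Markov's inequality gives (ii).

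**Step 3 – Length.** Under the conditions of (iii), $\nu=o(N)$ and $|q-\sum_Su_i^2|\le|T|=o_p(N)$. Hence
$$
nt^2\xrightarrow{p}\frac{2c}{(1-f)\sigma^2}.
$$
The first bound in (9) gives $\|R\|=O_p\{(1+L)/(\varepsilon\sqrt N)\}=o_p(1)$. Since $R$ has rank at most one,
$$
\|D[z]\|_F=o_p(1),\qquad \operatorname{tr}D[z]=\pm t\operatorname{tr}D+o_p(1).
$$

Factor $B_\pm=\operatorname{diag}\{1+(1-f)a_i\}(I+E)$. Here $E=(1-f)\operatorname{diag}\{1+O(t)\}D[z]$, so
$$
\log\det(I+E)=\operatorname{tr}E+O(\|E\|_F^2)=\pm(1-f)t\operatorname{tr}D+o_p(1).
$$
The last step uses $t\sum_i|D[z]_{ii}|\le t\sqrt N\|D[z]\|_F=o_p(1)$. For the diagonal factor,
$$
\log\{1+(1-f)a_i\}=(1-f)(z_i-z_i^2/2)+O(t^3).
$$
Finally, $n(\widehat\theta-\widetilde\theta)=(1-f)(\sum_Su_i+\operatorname{tr}D)$. Summing over $S$ gives
$$
\log\det B_\pm=\pm nt(\widehat\theta-\widetilde\theta)-c+o_p(1).
$$
The endpoints of (5) are therefore $\widehat\theta\mp2c/(nt)+o_p(n^{-1/2})$, which is (6). This step applies without change to random populations. ∎

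### A.4. Convex learners

*Proof of Theorem 4.1.* Write $\ell_i=\ell(y_i,\cdot)$.

**Step 1 – Stability.** Let $m=\widehat m(w)$ and $m'=\widehat m(w')$. Both objectives are $\eta$-strongly convex. Adding their optimality inequalities gives
$$
\eta\|m'-m\|^2\le-\sum_i(w_i'-w_i)\{\ell_i(m_i')-\ell_i(m_i)\}\le\|w'-w\|\,\|m'-m\|. \tag{10}
$$
Thus the learner is $(1/\eta)$-stable.

**Step 2 – The size of $D$.** Let $a_i(w)=\ell_i(\widehat m_i(w))$. In the first inequality of (10), take $w'=w+he_j$ with $j\in T$, and let $h\to0$. This gives
$$
\eta\,\|\partial\widehat m/\partial w_j\|^2\le-\partial a_j/\partial w_j\le2\varepsilon D[a]_{jj}.
$$
Therefore $\|D\|_F^2\le2\operatorname{tr}D[a]/(\varepsilon\eta)$. By (2) and (F1),
$$
(1-f)\,\mathbb E\operatorname{tr}D[a]=\mathbb E\sum_i(f-\delta_i)\ell_i(\widehat m_i)\le N\varrho .
$$
This proves (i).

**Step 3 – Oracle equivalence.** By the definition of $\widehat m$,
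$$
\sum_iw_i\{\ell_i(\widehat m_i)-\ell_i(m_i^\circ)\}\le\eta N/2 .
$$
The projection inequality and (F1) now give
$$
\frac{\bar w}2\,\mathbb E\|\widehat m-m^\circ\|^2\le\bar w\,\mathbb E\sum_i\{\ell_i(\widehat m_i)-\ell_i(m_i^\circ)\}\le N(\eta/2+\varrho). \tag{11}
$$
By (1), $n(\widehat\theta-\widehat\theta^\circ)=\operatorname{tr}M[m^\circ-\widehat m]$. By (2), its second moment is at most
$$
2\,\mathbb E\|\widehat m-m^\circ\|^2+2(1-f)^2\,\mathbb E\|D\|_F^2 .
$$
Together with (i) and (11), this proves (8).

With the stated tuning and $\varrho\to0$, we have $\varepsilon\to0$, $\varrho/(\varepsilon\eta)\to0$ and $(1+L)/\varepsilon=O(N^{1/3})$. Part (i) gives $\|D\|_F^2=o_p(N)$, and (11) gives $n^{-1}\sum_Su_i^2\xrightarrow{p}\sigma^2$. Theorem 3.2(iii) applies.

**Step 4 – Efficiency.** By (F2), $\varrho\xrightarrow{p}0$. By contraction, the class of squared losses is also Glivenko–Cantelli. Hence
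$$
N^{-1}\|y-m^\circ\|^2\xrightarrow{p}\mathbb E\{Y-m^*(X)\}^2 .
$$
For each $m\in\mathcal M$, evaluated at the covariates,
$$
\|m-m^\circ\|^2\le\|y-m\|^2-\|y-m^\circ\|^2 .
$$
Letting $m$ approach $m^*$ in $L_2(P)$ shows that $N^{-1}\|m^\circ-m^*\|^2\xrightarrow{p}0$.

Given the population, the difference between $\widehat\theta^\circ$ and PPI with $m^*$ has mean zero and variance $f(1-f)\|m^\circ-m^*\|^2/n^2=o_p(1/N)$. Combining this with (8),
$$
\widehat\theta=\frac1N\sum_i\Big[m^*(X_i)+\frac{\delta_i}f\{Y_i-m^*(X_i)\}\Big]+o_p(N^{-1/2}).
$$
The summands are i.i.d., with mean $\theta_0$ and the stated variance. ∎

### A.5. The limitation of sample splitting

*Proof of Theorem 4.2.* The two parts adapt the random coding argument and the strong converse for the binary symmetric channel; see [9] for background.

**Part (i).** Put $m_i^{(k)}=p+(1-2p)x_{ik}$, and let $\mathcal C$ be the convex hull of these $K$ vectors. Take $\ell(y,m)=|y-m|$ and $\varepsilon=\eta=N^{-1/5}$. Then $(1+L)/\varepsilon=O(N^{2/5})$.

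Let $n_1=|S\setminus T|=n\{1+O_p(\varepsilon)\}$, and let $d_k$ count the units in $S\setminus T$ with $x_{ik}\ne y_i$. Then $d_{k^*}=pn_1+O_p(\sqrt n)$. For $k\ne k^*$, the count $d_k$ is $\mathrm{Bin}(n_1,1/2)$ given $w$.

Put $b=I_p/\{2H'(p)\}$. Chernoff's bound and the concavity of $H$ give, for large $N$,
$$
\mathbb P\Big\{\min_{k\ne k^*}d_k\le(p+b\gamma)n_1\ \Big|\ w\Big\}\le K\exp\{-n_1I_p(1-\gamma/2)\}.
$$
This tends to zero in probability, since $\varepsilon=o(\gamma)$ and $\gamma n\to\infty$.

Thus, with probability tending to one, the weighted loss of every $m^{(k)}$ with $k\ne k^*$ exceeds that of $m^{(k^*)}$ by at least
$$
(1-2p)\{b\gamma n_1-O_p(\sqrt n)-|T|\}>\eta N .
$$
This holds for all values of the weights in $T$.

For binary responses the loss is affine in $m$. Moving mass $x>0$ from $m^{(k^*)}$ to other vertices therefore raises the loss by more than $x\eta N$. It lowers the penalty by at most $x\eta N$. Hence $\widehat m=m^{(k^*)}$ and $D=0$ on this event. It follows that $n^{-1}\sum_Su_i^2\xrightarrow{p}p(1-p)$, and Theorem 3.2(iii) applies.

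**Part (ii).** Condition on $A$. Let
$$
R_k=2^{|A|}\,\mathbb P(y_A\mid x_A,k^*=k),\qquad \pi_k=R_k\Big/\sum_lR_l .
$$
The vector $\pi$ is the posterior of $k^*$, and it is independent of $x_i$. The Bayes predictor of $y_i$ is $1/2+(1-2p)\sum_k\pi_k(x_{ik}-1/2)$. Its risk is
$$
\frac14-\frac{(1-2p)^2}4\,\mathbb E\sum_k\pi_k^2=\frac14-\frac{(1-2p)^2}4\,\mathbb E\pi_{k^*}.
$$
Put $\log B=(1+\rho)nI_p/2$. The variable $\log R_{k^*}$ is a sum of $|A|\le\rho n$ bounded i.i.d. terms with mean $I_p$. Hence $\mathbb P(R_{k^*}>B)\to0$.

Let $\mathbb E_0$ denote expectation when the labels are fair coins independent of the covariates. A change of measure gives
$$
\mathbb E[\pi_{k^*}\mathbf 1\{R_{k^*}\le B\}]=\frac1K\sum_k\mathbb E_0[R_k\pi_k\mathbf 1\{R_k\le B\}]\le\frac BK\to0 .
$$
Thus $\mathbb E\pi_{k^*}\to0$. ∎

### A.6. The stability threshold

*Proof of Theorem 4.3.*

**Step 1 – A rarely visited interval.** We choose $0<b<b+1/L<1$ such that
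$$
\pi_N[0,b]\to0,\qquad \sqrt n\,\pi_N[b,b+1/L]\to0 .
$$
In case (a), take $b=1/4$. In case (b), take $x_N\to0$ with $x_NL/\sqrt n\to\infty$. Then $\pi_N[0,x_N]\to0$. The interval $(0,x_N)$ contains on the order of $x_NL$ disjoint closed intervals of length $1/L$, and we take the one of least mass.

Let $\chi$ equal $0$ on $[0,b]$ and $1$ on $[b+1/L,1]$, and be linear in between.

**Step 2 – An alternative population and learner.** Fix $h'>h$, and put
$$
\tau=\frac{h'}{\sigma_y\sqrt{n(1-f)}},\qquad Q_x(g,y)=Q(g,y)\{1+x(y-\mathbb E_Qy)\}.
$$
Independently over $i$, couple $(g_i',y_i')\sim Q_{-(1-f)\tau}$ and $(g_i'',y_i'')\sim Q_{f\tau}$ so that the two pairs differ with probability at most $\tau$.

Use the responses $y'$, with mean $\theta_N'$, and the $L$-stable learner
$$
\widehat m_i(w)=g_i''+(g_i'-g_i'')\chi(w_i).
$$
Validity gives $\mathbb P(\underline\theta>\theta_N')\le\alpha$.

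Define
$$
Z_i=\begin{cases}(g_i'',y_i''),&i\notin S,\\ (g_i',y_i'),&i\in S,\ w_i>b,\\ (g_i'',y_i'),&i\in S,\ w_i\le b.\end{cases}
$$
The probability that some unit has both $g_i'\ne g_i''$ and $w_i\in[b,b+1/L]$ is at most $n\tau\,\pi_N[b,b+1/L]\to0$. Outside this event, $\widehat m$ is constant near $w$. The procedure then sees exactly what it would see with a constant learner whose predictions and responses are given by $Z$. Denote that output by $\underline\theta(Z)$.

**Step 3 – The shift in the target.** Let $\theta(Z)$ be the mean of the second coordinates of the $Z_i$. Then
$$
\theta(Z)-\theta_N'=\frac1N\sum_{i\notin S}(y_i''-y_i').
$$
This has mean $(1-f)\tau\sigma_y^2=h'\sigma_y\sqrt{(1-f)/n}$ and variance at most $\tau/N=o(1/n)$. Since $h'>h$, the event
$$
E=\Big\{\underline\theta(Z)>\theta(Z)-h\sigma_y\sqrt{(1-f)/n}\Big\}
$$
has probability at most $\alpha+o(1)$.

**Step 4 – Change of measure.** Let $P_1$ be the law under which, given $(S,w)$, the $Z_i$ are independent with laws $Q_{(f-\delta_i)\tau}$. The law constructed in Step 2 differs from $P_1$ only at the $o_p(n)$ labeled units with $w_i\le b$. Since $Q$ has full support, each contributes $O(\tau^2)=O(1/n)$ to the squared Hellinger distance. Hence $P_1(E)\le\alpha+o(1)$.

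Let $P_0$ be the law under which the $Z_i$ are i.i.d. from $Q$, independently of $(S,w)$. Under $P_0$,
$$
\log\frac{dP_1}{dP_0}=\sum_i\log\{1+(f-\delta_i)\tau(y_i-\mathbb E_Qy)\}\xrightarrow{d}\mathcal N(-h'^2/2,h'^2).
$$
Apply (F3) and let $h'\downarrow h$. ∎

### A.7. Asymptotic normality

*Proof of Theorem 5.1.* Put $p_j=s^{-j}\operatorname{tr}(M^j)$. By assumption, $p_2-1$ and each $p_j$ with $j\ge3$ tend to zero in every $L^q$. As formal power series in $t$,
$$
\det(I+tM/s)=\exp\Big\{\sum_{j\ge1}\frac{(-1)^{j-1}p_jt^j}{j}\Big\}
=\Big(\sum_{l\ge0}\frac{\mathrm{He}_l(p_1)}{l!}t^l\Big)\Big(1+\sum_{j\ge2}b_jt^j\Big).
$$
Here $\mathrm{He}_l$ is the Hermite polynomial. Each $b_j$ is a polynomial in $p_2-1,p_3,\dots,p_j$ with no constant term, so it tends to zero in every $L^q$.

By Theorem 3.1, the coefficient of $t^k$ has mean zero for every $k\ge1$. Hölder's inequality then gives
$$
|\mathbb E\,\mathrm{He}_k(p_1)|\le o(1)\,(1+\mathbb E|p_1|^k).
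$$
For even $k$ we have $\mathrm{He}_k(x)\ge x^k/2-C_k$, so $\mathbb Ep_1^k$ is bounded. It follows that $\mathbb E\,\mathrm{He}_k(p_1)\to0$ for all $k\ge1$. Thus all moments of $p_1$ converge to those of $\mathcal N(0,1)$, and (1) completes the proof. ∎

*Proof of Theorem 5.2.* Constants $C$ depend only on $f$, $\varepsilon$ and $c_0$. Let $\Psi$ be the symmetric square root of the $N\times N$ kernel matrix. Its rows $\phi_i^\top$ have norm at most one. Put
$$
W=\operatorname{diag}(w),\qquad A=n\lambda I+\Psi^\top W\Psi,\qquad G=\Psi A^{-1}\Psi^\top .
$$
Then $u=y-GWy$. Writing $\partial_j=\partial/\partial w_j$,
$$
\partial_ju=-u_jGe_j,\qquad \partial_jG=-Ge_je_j^\top G .
$$
Let $d_i=\delta_i-f$ and $b_i=(1-f)\kappa_i$, and define
$$
\Gamma=\operatorname{diag}(d)+\operatorname{diag}(b)G,\qquad \widetilde M=\Gamma\operatorname{diag}(u).
$$
The matrix $\widetilde M$ is block triangular with the same diagonal blocks as $M$, so the two have the same eigenvalues.

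**Step 1 – A bound on $G$.** For $x>0$, let $\Omega=xI+\bar w\Psi^\top\Psi$. Apply (F4) to the matrices $(\bar w-w_i)\Omega^{-1/2}\phi_i\phi_i^\top\Omega^{-1/2}$, with $R=v=1/x$ and threshold $1/2$. With probability at least $1-Ne^{-x/10}$,
$$
\bar w\Psi^\top\Psi\preceq2\Psi^\top W\Psi+xI\preceq(2+x/c_0)A .
$$
Hence $\Lambda=1+\|G\|$ satisfies $\mathbb E\Lambda^q=O(\log^qN)$ for every $q$.

Put $\zeta=\|u\|_\infty/\sqrt N$. Then
$$
\|u\|\le\Lambda\sqrt N,\qquad \zeta\le\Lambda,\qquad \|\Gamma\|\le C\Lambda,\qquad \|\widetilde M\|_F\le C\Lambda^2\sqrt N .
$$
Since $\mathbb E\zeta\le N^{-c_1}$, the Cauchy–Schwarz inequality gives, for $q\ge1$ and $l\ge0$,
$$
\mathbb E[\zeta^q\Lambda^l]\le\mathbb E[\zeta^{1/2}\Lambda^{q+l}]=O(N^{-c_1/3}). \tag{12}
$$

**Step 2 – Third powers.** By Schur's inequality,
$$
\sum_k|\omega_k|^3\le\|\widetilde M\|\,\|\widetilde M\|_F^2\le CN^{3/2}\zeta\Lambda^5 .
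$$
By (12) and $s^2\ge c_0N$, the second condition of Theorem 5.1 holds.

**Step 3 – Second powers.** Let
$$
F=\operatorname{tr}(\widetilde M^2)=\sum_{i,j}\Gamma_{ij}\Gamma_{ji}u_iu_j,
$$
viewed as a smooth function of $(d,b,w)$. By (2), $\mathbb EF=s^2$.

As a function of $\xi_j$ alone, $F$ is constant on $(0,f-f\varepsilon)$ and on $(f,1)$, and smooth in between. At the two junctions only $(d_j,b_j)$ jumps, which changes only row $j$ of $\Gamma$. Each jump is therefore bounded by
$$
h_j=C\Lambda^2|u_j|\,\|u\|_\infty ,
$$
evaluated on the adjacent constant piece. Also $|\partial F/\partial b_j|\le h_j$. On the middle piece, $w_j$ is uniform and $|db_j/dw_j|\le1$.

All three pieces have probability bounded away from zero. Bound the conditional variance in $\xi_j$ by the squared oscillation, and apply the Cauchy–Schwarz inequality on the middle piece. The Efron–Stein inequality then gives
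$$
\operatorname{Var}F\le C\,\mathbb E\sum_j\{h_j^2+(\partial_jF)^2\},
$$
where $\partial_jF$ is taken at fixed $(d,b)$. Explicitly,
$$
\partial_jF=-2\big[G\operatorname{diag}(u)\widetilde M\operatorname{diag}(b)G\big]_{jj}-2u_j\sum_iG_{ji}(\widetilde M\Gamma)_{ii}.
$$
It follows that
$$
\sum_j(\partial_jF)^2\le C\Lambda^4\|u\|_\infty^2\|\widetilde M\|_F^2\le CN^2\zeta^2\Lambda^8 .
$$
The same final bound holds for $\sum_jh_j^2$. By (12), $\operatorname{Var}(F/s^2)=O(N^{-c_1/3})$. Since $|F|/s^2\le C\Lambda^4$, the Cauchy–Schwarz inequality gives $F/s^2\to1$ in every $L^q$. Theorem 5.1 applies.

**Step 4 – Studentization.** By (3), $\widehat V=F+f\operatorname{tr}M[u^2]$. By (2) and (12),
$$
\mathbb E(\operatorname{tr}M[u^2])^2\le\mathbb E\|M[u^2]\|_F^2\le CN^2\,\mathbb E[\zeta^2\Lambda^4]=o(N^2).
$$
Thus $\widehat V/s^2\xrightarrow{p}1$, and Slutsky's lemma completes the proof. ∎

## Appendix B. Algorithm

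**Algorithm 1: Finite-sample confidence interval from a single fit**

**Input:** all covariates, the labels in $S$, an $L$-stable learner, and $f$, $\varepsilon$, $\alpha$.

**Output:** an interval that covers $\theta_N$ with probability at least $1-\alpha$.

1. Draw $\xi_i$ uniformly on $(0,f)$ for $i\in S$, and form $w$, $T$ and $\kappa$.
2. Fit $\widehat m(w)$ once. Compute the labeled residuals, $\widetilde\theta$ and $t$.
3. Differentiate the labeled predictions, and hence $t$, with respect to the weights in $T$.
4. Form $B_\pm$ as in (4). Both matrices are diagonal outside the $T\times T$ block, which has about $\varepsilon n$ rows.
5. Return the interval (5).
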